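# On the Complexity of Reinforcement Learning from Success and Failure Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider episodic reinforcement learning in which the only feedback is one success or failure label per episode. Chatterji, Pacchiano, Bartlett and Jordan showed that learning is possible when the label follows a logistic model. Their bounds depend on a curvature constant that becomes infinite as the labels become noiseless. We determine the cost of learning without any such constant. Let the success probability be an unknown nondecreasing function of an unknown linear combination of $d$ features that add up along the trajectory. In an unknown MDP with $S$ states, $A$ actions and horizon $H$, our algorithm finds an $\varepsilon$-optimal policy using $(SAH/\varepsilon)^{O(d\log H)}$ episodes and comparable time. It needs no margin, norm bound, smoothness or explorability condition. For $3\le d\le\sqrt H$ the exponent is optimal up to a constant factor, even in the logistic model.

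## 1 Introduction

In many tasks the only available feedback is a verdict on a finished episode: the delivery was acceptable, or it was not. Chatterji et al. [CPBJ21] proposed a theory of reinforcement learning (RL) for this situation. The learner maximizes the probability of a positive verdict, and the best policy may depend on the whole history. They modeled the verdict as a logistic function of a linear score, and asked what can be proved under more general reward models. Their regret over $N$ episodes scales as $\sqrt{\kappa N}$, where $1/\kappa$ is the least slope of the logistic function over the range of scores.

The constant $\kappa$ hides the main difficulty of the problem. Bounding it means that every trajectory, however poor, succeeds with probability at least $1/\kappa$. The more reliable the evaluator, the larger $\kappa$ becomes. With an evaluator who makes no mistakes, the learner may see only failures while it searches exponentially many trajectories. To our knowledge, no earlier guarantee covers this case with fewer than exponentially many episodes in $H$, even for three features.

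We show that the worst-case cost is quasi-polynomial for every fixed number $d\ge3$ of features. We retain from [CPBJ21] that the features are sums over steps, and allow any unknown monotone link. Our results are as follows.

- An $\varepsilon$-optimal policy can be learned with $(SAH/\varepsilon)^{O(d\log H)}$ episodes under unknown stochastic transitions (Theorem 3.2).
- Every algorithm needs $(SAH)^{\Omega(d\log(H/d))}$ episodes on some instances, even with known transitions, a logistic link and constant $\varepsilon$ (Theorem 3.4).
- The $\sqrt N$ rate does not survive the removal of $\kappa$. A regret bound $F(S,A,H,d)\sqrt N$ requires $F\ge2^{\Omega(H/\log^2H)}$, already with four states, two actions and $O(\log^2H)$ features (Theorem 3.5).

The upper bound has two parts. The first is an exploration theorem for stochastic MDPs (Theorem 3.1). Without seeing any labels, one can compute a quasi-polynomial list of policies that reaches every halfspace of trajectory features that any policy reaches with appreciable probability. The second part reduces policy optimization to this search for a first success, with polynomial overhead in episodes.

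The closest earlier work in technique concerns parametric shortest paths. If the edge weights of an $n$-vertex graph are affine in one parameter, the worst-case number of optimal paths is $n^{\Theta(\log n)}$ [Gus80, Car83, MS01]. Upper bounds for more parameters appear in [GR19, BFP22]. Under deterministic transitions a learner can try all these paths, and we claim no novelty for that case. Those arguments keep one best segment between any two states. They do not apply under random transitions, where the learner cannot choose its segment and must adapt its risk to the score it has accumulated.

Section 2 describes the setting and Section 3 gives the algorithm and results. Section 4 covers further related work, and Section 5 discusses limitations. The appendices contain the proofs.

## 2 Preliminaries

### 2.1 Notation

We write $[k]=\{1,\dots,k\}$. Logarithms are to base two. The symbols $c,C,C'$ denote positive absolute constants. Halfspaces are closed and affine, and we count the empty set and the whole space among them.

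### 2.2 The Setting

The MDP has a state space $\mathcal S$ of size $S$, an action space $\mathcal A$ of size $A$, a horizon $H\ge2$, and unknown transitions $\mathbb P_h(\cdot\mid s,a)$. The initial state $s_1$ is fixed. A random initial state can be modeled by one extra step.

A trajectory is $\tau=(s_1,a_1,\dots,s_H,a_H,s_{H+1})$. Policies may be randomized and history dependent, and $\mathbb P^\pi$ is the law of $\tau$ under $\pi$. In each episode the learner chooses a policy, observes $\tau$, and receives a label $y\in\{0,1\}$.

**Assumption 2.1 (Sum-decomposable features).** The learner knows maps $\phi_h:\mathcal S\times\mathcal A\to\mathbb R^d$, and $\phi(\tau)=\sum_{h=1}^H\phi_h(s_h,a_h)$.

**Assumption 2.2 (Monotone model).** There are an unknown $w_\star\in\mathbb R^d$ and an unknown nondecreasing $f:\mathbb R\to[0,1]$ such that, given $\tau$ and the past, $y=1$ with probability
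$$q(\tau):=f\big(w_\star^\top\phi(\tau)\big).$$

The logistic link $f(z)=1/(1+\exp(-z))$ gives the model of [CPBJ21]. The threshold link $f(z)=\mathbf 1\{z\ge0\}$ gives noiseless labels. We may assume $d\le SAH$, since otherwise we can use the indicators of the triples $(h,s,a)$ as features.

Let $V^\pi=\mathbb E^\pi[q(\tau)]$, let $\pi_\star$ maximize it, and put $V_\star=V^{\pi_\star}$. A policy is $\varepsilon$-optimal if $V^\pi\ge V_\star-\varepsilon$. If $\pi^{(t)}$ is played in episode $t$, the regret is $\mathcal R(N)=\sum_{t\le N}(V_\star-V^{\pi^{(t)}})$.

Bounds on the number of episodes hold for arbitrary real features. Bounds on running time assume rational inputs and omit a factor polynomial in their bit length.

## 3 Learning from Trajectory Labels without Curvature

### 3.1 Finding a First Success

Call a set $\mathcal E$ of trajectories **$w$-increasing** if, whenever it contains $\tau$, it contains every $\tau'$ that has the same final state and satisfies $w^\top\phi(\tau')\ge w^\top\phi(\tau)$. A halfspace $\{w^\top\phi(\tau)\ge\theta\}$ is an example.

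**Theorem 3.1.** *Consider a known MDP with at most $n$ states per step, at most $n$ actions, horizon $2\le H\le n$, and features satisfying Assumption 2.1. There is a number $K=n^{O(d\log H)}$, depending only on $n,d,H$, with the following property. For every $\alpha\in(0,1]$, one can compute in time $K^{O(1)}$ at most $K$ sets of trajectories $\mathcal T$, called targets, and policies $\pi_{\mathcal T}$ such that:*

*(a) $\mathbb P^{\pi_{\mathcal T}}(\mathcal T)\ge\alpha^2/K$ for every target;*

*(b) for every $w\in\mathbb R^d$, every $w$-increasing set $\mathcal E$ with $\max_\pi\mathbb P^\pi(\mathcal E)\ge\alpha$ contains a target.*

*The targets and policies are represented by automata of size $n^{O(\log H)}$.*

For comparison, uniformly random actions are only guaranteed to reach $\mathcal E$ with probability $\alpha A^{-H}$.

**Proof sketch.** Split the episode into dyadic blocks. For a direction $w$ and a scale $\sigma$ we build a *sieve*. Working upward from the smallest blocks, it discards segments that are too unlikely, or that score much worse at scale $\sigma$ than a likely alternative with the same endpoints. Each level makes polynomially many linear comparisons in $(w,\sigma)$, so there are only $n^{O(d\log H)}$ sieves.

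A trajectory that contains no unlikely segment passes when $\sigma$ is large. Suppose it passes at scale $2\sigma$ and fails at scale $\sigma$. Because it passes, a short description pins down the score of each of its blocks up to a rounding error. Because it fails, one block can be replaced by a better one. We choose the constants so that this gain pays for all the rounding. This produces a target with a short description, all of whose members score at least as well as the original trajectory. Appendix B gives the proof.

### 3.2 From a First Success to an Optimal Policy

A first success is not enough, because frequent easy successes may conceal a better policy. We therefore maintain a hypothesis about $q$ and search for successes that it fails to predict.

Let $J=\lceil24/\varepsilon\rceil$ and $\eta=1/J$. A **hypothesis** consists of integers $r_h(s,a)$ and $\theta_1,\dots,\theta_J$. With $r(\tau)=\sum_hr_h(s_h,a_h)$, it predicts
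$$g(\tau)=\eta\cdot\big|\{j\in[J]:r(\tau)\ge\theta_j\}\big|.$$
A **counterexample** is a pair $(\tau,j)$ with $\mathbf 1\{r(\tau)\ge\theta_j\}\ne\mathbf 1\{q(\tau)\ge j\eta\}$.

The algorithm has three components. Appendix C specifies them, together with the parameters $T$, $m$ and $\gamma$.

- A **halfspace learner** proposes hypotheses and can receive only polynomially many counterexamples.
- A **monitor** is an automaton of polynomial size that reads $\tau$ and outputs an upper bound $\bar g(\tau)\ge g(\tau)$. The optimal values of $g$ and $\bar g$ are nearly equal.
- A **witness** is a subset of a labeled batch on which the labels certify that $g$ errs, in a known direction, at almost every point.

---

**Algorithm 1: Learning by refutation.**

Compute a transition estimate $\widehat{\mathbb P}$ by Lemma A.3, with accuracy $\gamma/2$.

For $t=1,\dots,T$:

1. Obtain a hypothesis $g$ from the halfspace learner.
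2. Compute a near-optimal policy $\widehat\pi$ for $g$ under $\widehat{\mathbb P}$, and a monitor (Lemma C.1).
3. Play $\widehat\pi$ for $m$ episodes. These form one batch.
4. Append the monitor's memory to the state, and apply Theorem 3.1 to $\widehat{\mathbb P}$ with $\alpha=\eta$. Play each $\pi_{\mathcal T}$ for $\lceil4m/\gamma\rceil$ episodes. If at least $m$ of them land in $\mathcal T$, the first $m$ that do form a batch.
5. If no batch contains a witness, return $\widehat\pi$. Otherwise draw a trajectory uniformly from a witness, and give the resulting pair $(\tau,j)$ to the halfspace learner (Lemma C.2).

If the loop ends, or the halfspace learner exceeds its time bound, return any policy.

---

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold, and let $\varepsilon,\delta\in(0,1/2]$. Run Algorithm 1 independently $\lceil\log(2/\delta)\rceil$ times, estimate the values of the outputs, and return the best. With probability at least $1-\delta$ the result is $\varepsilon$-optimal. The number of episodes and the running time are at most*
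$$\left(\frac{SAH}{\varepsilon}\right)^{Cd\log H}\log^2\frac1\delta .$$

**Proof sketch.** Either $\widehat\pi$ performs worse than $g$ predicts, which Step 3 detects, or it nearly attains the optimal value of $\bar g$. In the second case, a substantially better policy must often reach the set $\{q\ge\bar g+3\eta\}$. Since $\bar g$ depends only on the final state of the enlarged MDP, this set is $w_\star$-increasing. It therefore contains a target, and that target's batch refutes $g$. Appendix C gives the proof.

**Corollary 3.3.** *Under the same assumptions, there is an algorithm that, given $N$, satisfies with probability at least $1-\delta$*
$$\mathcal R(N)=O\Big(\big(SAH+\log^2(1/\delta)\big)\,N^{1-1/(C'd\log H)}\Big).$$

To see this, put $E=Cd\log H$, apply Theorem 3.2 with $\varepsilon=SAH\cdot N^{-1/(E+1)}$, and commit to its output. If this $\varepsilon$ exceeds $1/2$, the bound is trivial.

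### 3.3 Lower Bounds

In both lower bounds the learner knows the transitions and the link, which may be either the threshold link or the logistic link. In the logistic case the instances belong to the model of [CPBJ21], with a large norm bound on $w_\star$.

**Theorem 3.4.** *Let $d\ge3$, $L\ge2$, $H=(d-2)(2^L-1)$ and $A\ge H$. There is a deterministic MDP with $S\le AH$ and a family of*
$$Q=A^{(d-2)L}\ \ge\ (SAH)^{\frac14(d-2)\log\left(1+\frac H{d-2}\right)}$$
*instances with the following property. For $N\le Q/4-1$, no algorithm that uses $N$ episodes returns a $1/3$-optimal policy with probability $1/2$ on every instance. Moreover, every algorithm has expected regret at least $N/5$ on some instance.*

Thus the exponent in Theorem 3.2 is optimal up to a constant factor when $3\le d\le\sqrt H$. The same holds for Corollary 3.3. Taking $N=\lfloor Q/8\rfloor$ and $A\to\infty$ shows that a regret bound $(SAH)^{O(1)}N^{1-\rho}$ forces $\rho=O(1/(d\log H))$.

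Under deterministic transitions, treating the optimal paths as bandit arms gives $\sqrt N$ regret with a quasi-polynomial prefactor. Stochastic transitions are harder: the exponent of $1/\varepsilon$ must itself grow with $d$.

**Theorem 3.5.** *Let $k\ge3$ and $3\le d\le2^k$. There are an MDP with $S=4$, $A=2$ and $H=O(dk\log^2k)$, an accuracy $\varepsilon\ge2^{-Ck\log^2k}$, and a family of*
$$Q=2^{k(d-2)}\ \ge\ (1/\varepsilon)^{cd/\log^2H}$$
*instances with the following property. For $N\le Q/4-1$, no algorithm that uses $N$ episodes returns an $\varepsilon$-optimal policy with probability $1/2$ on every instance. Moreover, every algorithm has expected regret at least $\varepsilon N/2$ on some instance.*

Fix $\rho\in(0,1)$, and suppose that expected regret $F(S,A,H,d)N^{1-\rho}$ were achievable. Take $k$ large and $d=\lceil C'\rho^{-1}\log^2k\rceil$, so that $\varepsilon\ge Q^{-\rho/2}$. The choice $N=Q/8$ gives
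$$F\ \ge\ Q^{\rho/2}/16\ =\ 2^{\Omega(\rho H/\log^2H)}.$$

Both theorems are proved in Appendix D. There we also show that removing either of our two assumptions makes $\Omega(A^H)$ episodes necessary with $d\le3$.

## 4 Additional Related Work

Efroni et al. [EMM21] and Chen et al. [CJRX25] study trajectory feedback when the objective is the expected sum of rewards. Liu et al. [LWD+26] use binary feedback on segments for the same objective. Chen et al. [CZY+22] treat once-per-episode feedback for classes of bounded eluder dimension. That dimension can be exponential in $H$ for thresholds of sum-decomposable features, already when $d=2$. Ren and Xie [RX26] prove an exponential lower bound for offline learning of all-success objectives, and obtain polynomial bounds under two structural coefficients.

For logistic bandits, $\kappa$ can be moved to a lower-order term [FACF20, AFC21]. Dong et al. [DMV19] show that removing it depends on the geometry of the action set. Chen et al. [CCSZ25] avoid exponential dependence on the reward scale by using comparisons, which our learner does not have.

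Several of our tools are borrowed. Counting the outcomes of a few rounds of parallel comparisons is in the spirit of parametric search [Meg83]. The monitor adapts to controlled processes the rounding of monotone branching programs in [MZ13, GKM+11]. The construction for Theorem 3.4 is a variant of those of Carstensen [Car83] and Mulmuley and Shah [MS01]. The new ingredients are the two-scale argument behind Theorem 3.1, the reduction of Section 3.2, and the construction for Theorem 3.5.

## 5 Discussion

Sum-decomposability was introduced in [CPBJ21] to make planning tractable. Our results show that it also has a statistical role. For a fixed number of features, it lowers the cost of learning from a noiseless evaluator from exponential to quasi-polynomial.

The bounds are worst-case over the scale of $w_\star$, and they are necessarily exponential in $d$. When $\kappa$ is moderate, the bounds of [CPBJ21] are better. When the link is known and Lipschitz and the norms are polynomially bounded, a grid over $w_\star$ avoids the factor $\log H$ in the exponent. The exponent of $1/\varepsilon$, taken alone, remains between $d/\log^2H$ and $d\log H$.

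## Appendix A. Technical Lemmas

**Lemma A.1.** *Any $M$ linear forms on $\mathbb R^k$ have at most $(2M+1)^k$ sign vectors in $\{-,0,+\}^M$. They can be listed by solving at most $3M(2M+1)^k$ linear programs.*

*Proof.* Let $F(M,k)$ be the largest possible number, so $F(0,k)=F(M,0)=1$. A new nonzero form splits a sign class into at most three, and only if the class meets its kernel. Hence $F(M,k)\le F(M-1,k)+2F(M-1,k-1)$, and the bound follows by induction. To list the vectors, add the forms one at a time and test the three extensions of each vector. ∎

The next result is due to Maass and Turán [MT94].

**Theorem A.2.** *There are a polynomial $T(D)$ and a deterministic algorithm with the following guarantee. Fix a halfspace of $\{0,1\}^D$ with arbitrary real weights. The algorithm repeatedly proposes a halfspace with integer coefficients, and may be given any point of $\{0,1\}^D$ that its proposal misclassifies. It can be given fewer than $T(D)$ such points in total, and its total running time is polynomial in $D$.*

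The last lemma is the exploration argument of Kearns and Singh [KS02], stated for trajectory laws.

**Lemma A.3.** *For $\zeta\in(0,1)$, using $\mathrm{poly}(SAH/\zeta)$ episodes and time, one can compute $\widehat{\mathbb P}$ such that, with probability at least $0.98$, every policy satisfies $\mathrm{TV}(\mathbb P^\pi,\widehat{\mathbb P}^\pi)\le\zeta$.*

*Proof.* Call $(h,s,a)$ *known* once it has been visited $m_1$ times, and estimate its transition from those visits. Let unknown triples leave the state unchanged in $\widehat{\mathbb P}$. Hoeffding's inequality and a union bound over triples and subsets of $\mathcal S$ give a polynomial $m_1$ for which, with probability $0.99$, every estimate formed is within $\zeta/(4H)$ in total variation.

While the estimates are this accurate, the true and estimated processes under any policy can be coupled to agree until the first unknown triple, except with probability $\zeta/4$. Compute a policy that maximizes the $\widehat{\mathbb P}$-probability of visiting an unknown triple. If that probability is at most $\zeta/2$, stop, and the coupling gives the claim. Otherwise play the policy and repeat.

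Each episode played visits an unknown triple with conditional probability at least $\zeta/4$. There are at most $m_1SAH$ such visits. So the expected number of episodes before stopping or forming an inaccurate estimate is at most $4m_1SAH/\zeta$. Cut the procedure off at 100 times this number and apply Markov's inequality. ∎

## Appendix B. Proof of Theorem 3.1

Append steps that have one action, zero features and no change of state. After doubling $n$, we may thus assume $H=2^L\le n$. In this appendix we consider only trajectories and segments whose transitions all have positive probability. Put
$$K_0=(11n^8)^{(d+1)(L+1)},\qquad p=\frac{\alpha}{4n^4K_0},\qquad R_k=4H\cdot4^k .$$

### B.1 Blocks and Segments

A **block** of level $k\in\{0,\dots,L\}$ is a set of steps $\{i2^k+1,\dots,(i+1)2^k\}\subseteq[H]$. A **slot** is a triple $e=(I,s,s')$, where $I$ is a block. Its **segments** are the sequences of states and actions that start from $s$ at the first step of $I$ and arrive at $s'$ after the last. The feature vector of a segment is the sum over its steps.

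The **option** that a segment uses on $I$ is its action if $I$ has level $0$. Otherwise it is its state between the two halves of $I$. A segment determines a slot and an option on every block contained in its own. There are at most $2n^4$ pairs of a slot and an option.

For a set $\mathcal B$ of segments in a slot $(I,s,s')$, let $\mathrm{reach}(\mathcal B)$ be the largest probability with which a policy started from $s$ at the beginning of $I$ produces a member of $\mathcal B$. Suppose $\mathcal B_1,\dots,\mathcal B_j$ lie on disjoint blocks. Conditioning on the history at the start of each block gives, for every $\pi$,
$$\mathbb P^\pi(\tau\text{ has a segment in each }\mathcal B_i)\le\prod_i\mathrm{reach}(\mathcal B_i).\tag{1}$$
Conversely, suppose the blocks partition $[H]$, the first slot starts at $s_1$, and consecutive endpoints match. Then playing the maximizing policies in turn attains the right side of (1).

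### B.2 Sieves

Fix $w\in\mathbb R^d$ and $\sigma>0$, and call $z(\cdot)=w^\top\phi(\cdot)$ the score. The sieve $G(w,\sigma)$ keeps some options in each slot, assigns them integer costs, and names one of them the leader. We construct it by increasing level. For a slot $e$ on a block $I$ of level $k$, proceed as follows.

1. Let $\mathcal L(e,o)$ consist of the segments of $e$ that use option $o$ on $I$ and kept options on all smaller blocks inside $I$. Call $o$ **viable** if $\mathrm{reach}(\mathcal L(e,o))\ge p$. If no option is viable, keep none.
2. For viable $o$, let $\mathrm{ref}(e,o)$ be the segment that uses $o$ on $I$ and leaders on all smaller blocks. For $k\ge1$ it exists by induction, because both half-slots have a kept option and hence a leader.
3. The **leader** $o_*$ is the first viable option, in a fixed order, that maximizes $z(\mathrm{ref}(e,o))$.
4. The **deficit** of a viable option is $\Delta(e,o)=z(\mathrm{ref}(e,o_*))-z(\mathrm{ref}(e,o))\ge0$. Keep the option if $\Delta(e,o)\le R_k\sigma$, and give it the **cost** $\lceil\Delta(e,o)/\sigma\rceil$.

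A segment **passes** if it uses kept options on its own block and on all blocks inside it. Its cost is the sum of the costs of these options, which is at most $2HR_L\le8n^4$. A **bundle** is the set of all passing segments with a given slot and a given cost.

**Lemma B.1.** *In the sieve $G(w,\sigma)$:*

*(i) The scores of two segments in the same bundle on a block $I$ differ by at most $2|I|\sigma$.*

*(ii) If $o$ is viable in $e$ but is not kept, then each segment of $\mathcal L(e,o_*)$ scores more than $4H\sigma$ above each segment of $\mathcal L(e,o)$.*

*Proof.* Let $o$ be viable and $\varsigma\in\mathcal L(e,o)$. Induction on the level shows that
$$z(\mathrm{ref}(e,o))-z(\varsigma)=\text{the sum of the deficits of }\varsigma\text{ on the smaller blocks}.\tag{2}$$

For a passing segment, $z(\mathrm{ref}(e,o_*))-z(\varsigma)$ is therefore the sum of all its $2|I|-1$ deficits. If its cost is $t$, this sum lies in $[\sigma(t-2|I|),\sigma t]$. This proves (i).

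If $e$ has level $k$, the quantity in (2) is nonnegative and at most
$$\sigma\sum_{j<k}2^{k-j}R_j=4H\sigma(4^k-2^k)\le(R_k-4H)\sigma .$$
In (ii) we have $\Delta(e,o)>R_k\sigma$. So for $\varsigma'\in\mathcal L(e,o_*)$ and $\varsigma\in\mathcal L(e,o)$,
$$z(\varsigma')\ge z(\mathrm{ref}(e,o_*))-(R_k-4H)\sigma>z(\mathrm{ref}(e,o))+4H\sigma\ge z(\varsigma)+4H\sigma.\qquad∎$$

We identify a sieve with its kept options, costs and leaders. These determine its bundles, the sets $\mathcal L(e,o)$, and which options are viable.

**Lemma B.2.** *There is a family $\mathfrak G$ of at most $K_0$ sieves that contains $G(w,\sigma)$ for all $w$ and all $\sigma>0$. It can be listed in time $K_0^{O(1)}$.*

*Proof.* Let $\mathfrak G$ consist of all outcomes of the construction when $(w,\sigma)$ may be chosen afresh at each level. Fix the outcome below level $k$. It determines the viable options and reference segments at level $k$. The outcome at level $k$ is then determined by the signs of the linear forms
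$$(w,\sigma)\mapsto w^\top\big(\phi(\mathrm{ref}(e,o))-\phi(\mathrm{ref}(e,o'))\big)-j\sigma,\qquad j=0,\dots,R_k .$$
Together with the form $\sigma$, there are at most $n^5(4n^3+1)+1\le5n^8$ of these. By Lemma A.1, each of the $L+1$ levels has at most $(11n^8)^{d+1}$ outcomes, and they can be listed.

It remains to compute reach values. Consider an automaton that reads a segment and remembers the cost so far and the start states of the at most $L+1$ blocks containing the current step. When a block ends, the automaton knows its slot and option, since its middle state is the start state of its second half. So each bundle and each $\mathcal L(e,o)$ is recognized with $n^{O(L)}$ states. Dynamic programming on the product with the MDP gives its reach and a maximizing policy. ∎

### B.3 The Targets

For a block $I$, the set $[H]\setminus I$ is a disjoint union of at most $L$ blocks, namely the siblings of $I$ and of its ancestors in the binary tree of blocks. Call these the **side blocks** of $I$. We define two kinds of **candidates**.

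- A *plain* candidate is a bundle on $[H]$, starting at $s_1$, of a sieve in $\mathfrak G$.
- A *spliced* candidate uses two sieves $G,G'\in\mathfrak G$ and a block $I$. On $I$ it takes a set $\mathcal L(e,o_*)$ of $G$, where $o_*$ is the leader of $e$. On each side block it takes a bundle of $G'$. The first slot starts at $s_1$ and consecutive endpoints match. The candidate consists of all concatenations.

Counting sieves, blocks, endpoints and costs shows that there are at most
$$K_1=4K_0^2\,n^{L+2}(9n^4)^L$$
descriptions of candidates. Put $K=8n^4K_0K_1=n^{O(d\log H)}$.

The **targets** are the candidates with reach at least $\alpha^2/K$. By (1) and its converse, the reach of a candidate is the product of the reaches of its pieces, and is attained by playing their policies in turn. This proves part (a) and the computational claims.

### B.4 The Proof of Part (b)

Call a trajectory **exceptional** if, for some sieve in $\mathfrak G$, it has a segment in a set $\mathcal L(e,o)$ with $o$ not viable. By (1) and a union bound, the exceptional trajectories have probability at most $K_0\cdot2n^4\cdot p=\alpha/2$ under every policy.

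Fix $w$, a $w$-increasing set $\mathcal E$, and a policy $\pi$ with $\mathbb P^\pi(\mathcal E)\ge\alpha$. We assign to each non-exceptional $\tau\in\mathcal E$ a candidate contained in $\mathcal E$.

If such a $\tau$ fails to pass $G(w,\sigma)$, consider a block of least level on which its option $o$ is not kept. Its segment there belongs to $\mathcal L(e,o)$, so $o$ is viable. When $\sigma$ exceeds all differences between segment scores, every viable option is kept. Hence $\tau$ passes $G(w,\sigma)$ for all large $\sigma$.

Choose $\sigma_0>0$ so that $2H\sigma_0$ is smaller than every positive difference between trajectory scores. Let $i\ge0$ be the least integer such that $\tau$ passes $G(w,2^i\sigma_0)$.

**Case $i=0$.** Assign to $\tau$ its own bundle in $G(w,\sigma_0)$. By Lemma B.1(i), all members have the same score as $\tau$. They also have the same final state, so the bundle lies in $\mathcal E$.

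**Case $i\ge1$.** Put $\sigma=2^{i-1}\sigma_0$. Then $\tau$ fails $G=G(w,\sigma)$ and passes $G'=G(w,2\sigma)$. As shown above, there is a block $I$ on which the segment of $\tau$ lies in a set $\mathcal L(e,o)$ of $G$, with $o$ viable and not kept. Assign to $\tau$ the spliced candidate that takes $\mathcal L(e,o_*)$ on $I$ and, on each side block, the $G'$-bundle containing the segment of $\tau$.

Compare any member of this candidate with $\tau$. By Lemma B.1(ii), it gains more than $4H\sigma$ on $I$. By Lemma B.1(i) at scale $2\sigma$, it loses at most $4|I'|\sigma$ on each side block $I'$, and so at most $4H\sigma$ in total. It has the same final state. Hence the candidate lies in $\mathcal E$.

The non-exceptional part of $\mathcal E$ has probability at least $\alpha/2$. So some description is assigned to a set of trajectories of probability at least $\alpha/(2K_1)$.

If that candidate is plain, it contains these trajectories, and its reach is at least $\alpha/(2K_1)$. If it is spliced, these trajectories have segments in all its side bundles. By (1), the reaches of the side bundles have product at least $\alpha/(2K_1)$. The piece on $I$ has reach at least $p$, because leaders are viable.

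In either case the candidate has reach at least $p\alpha/(2K_1)=\alpha^2/K$. It is therefore a target contained in $\mathcal E$. ∎

## Appendix C. Analysis of Algorithm 1

### C.1 The Halfspace Learner and the Parameters

Let $D=SAH+J$. Encode $(\tau,j)$ in $\{0,1\}^D$ by the indicators of the triples $(h,s_h,a_h)$ and of $j$. By monotonicity, there are real numbers $\theta_{\star,j}$ such that, for all trajectories,
$$q(\tau)\ge j\eta\iff w_\star^\top\phi(\tau)\ge\theta_{\star,j}.$$
So $\mathbf 1\{q(\tau)\ge j\eta\}$ is the restriction of a fixed halfspace of $\{0,1\}^D$. Conversely, every halfspace with integer coefficients takes the form $r(\tau)\ge\theta_j$ on these points. We use the learner of Theorem A.2, and set $T=T(D)$ and $\beta=1/(100T)$.

Let $K$ be given by Theorem 3.1 for $n=\max\{S(HJ+1),A\}$, and put $\gamma=\eta^2/K$. Let $m=4J^2m_0$, where $m_0$ is the least positive integer with
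$$2(J+1)(2m+1)^{2d+2}\exp(-2\eta^2\beta m_0)\le\frac{\beta}{K+1}.\tag{3}$$
Since $d\le SAH$, both $m_0$ and $m$ are polynomial in $SAH/\varepsilon$.

### C.2 The Monitor

**Lemma C.1.** *Given $\widehat{\mathbb P}$ and a hypothesis, one can compute in polynomial time a number $\bar V$, a policy $\widehat\pi$, and a deterministic memory $u_1,\dots,u_{H+1}$ that is updated along the trajectory. The pair $(s_h,u_h)$ takes at most $S(HJ+1)$ values at each step. For a function $\bar g$ of $u_{H+1}$:*

*(i) $\bar g\ge g(\tau)$ on every trajectory;*

*(ii) $\widehat{\mathbb E}^\pi[\bar g]\le\bar V$ for every policy $\pi$;*

*(iii) $\widehat{\mathbb E}^{\widehat\pi}[g]\ge\bar V-\eta$.*

*Proof.* For $u\in\mathbb Z\cup\{+\infty\}$, put $U_{H+1}(s,u)=\eta|\{j:u\ge\theta_j\}|$. Define $U_h(s,u)$ by rounding
$$\max_a\sum_{s'}\widehat{\mathbb P}_h(s'\mid s,a)\,U_{h+1}\big(s',u+r_h(s,a)\big)\tag{4}$$
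up to a multiple of $\eta/H$. Each $U_h(s,\cdot)$ is nondecreasing and takes at most $HJ+1$ values. The function (4) has at most $SAHJ$ jumps, so all these functions can be computed from their jump points in polynomial time. Put $\bar V=U_1(s_1,0)$.

Let $\mathrm{up}_h(s,u)$ be the largest $u'\in\mathbb Z\cup\{+\infty\}$ with $U_h(s,u')=U_h(s,u)$. Define
$$u_1=\mathrm{up}_1(s_1,0),\qquad u_{h+1}=\mathrm{up}_{h+1}\big(s_{h+1},u_h+r_h(s_h,a_h)\big),$$
and let $\bar g=U_{H+1}(s_{H+1},u_{H+1})$.

Since $u_{H+1}\ge r(\tau)$, (i) holds. Applying $\mathrm{up}$ does not change $U$, so $U_h(s_h,u_h)$ is a supermartingale under $\widehat{\mathbb P}^\pi$ for every $\pi$. This gives (ii).

Let $\widehat\pi$ choose a maximizing action in (4), with $u$ equal to the exact partial sum of $r$. Along these partial sums, the expectation of $U_h$ falls by at most $\eta/H$ per step. This gives (iii). ∎

### C.3 Witnesses

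Consider a batch $(\tau_i,y_i)_{i\le m}$. A **cut** is a set $\{i:\phi(\tau_i)\in\mathcal H\}$, where $\mathcal H$ is a halfspace of $\mathbb R^d$. By Lemma A.1 there are at most $(2m+1)^{d+1}$ cuts. By monotonicity, any set obtained by comparing $q(\tau_i)$ with a constant through a strict or weak inequality is a cut. Write $\bar y_Y$ and $\bar q_Y$ for the averages of $y_i$ and $q(\tau_i)$ over a set $Y$.

A **witness** consists of a level $k\in\{0,\dots,J\}$, a sign $\chi\in\{-1,1\}$, and a set $X\subseteq[m]$ such that:

- $X$ is the intersection of $\{i:g(\tau_i)=k\eta\}$ with a cut, and $|X|\ge m_0$;
- every intersection $Y$ of $X$ with a cut that has $|Y|\ge\beta|X|$ satisfies $\chi(\bar y_Y-k\eta)\ge2\eta$.

Exhaustive search finds a witness, if there is one, in time $m^{O(d)}$.

Call the batch **accurate** if $|\bar y_Y-\bar q_Y|<\eta$ whenever $Y$ is the intersection of a level set of $g$ with two cuts and $|Y|\ge\beta m_0$. Batches are selected without looking at their labels. Given the trajectories, the labels are therefore independent with means $q(\tau_i)$. By Hoeffding's inequality and (3), a batch is inaccurate with probability at most $\beta/(K+1)$.

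Call a trajectory **discrepant** if $|q(\tau)-g(\tau)|\ge3\eta$.

**Lemma C.2.** *In an accurate batch:*

*(i) If at least $\eta m$ trajectories are discrepant, there is a witness.*

*(ii) From any witness and a uniformly random $i\in X$, one can compute $j$ such that $(\tau_i,j)$ is a counterexample with probability at least $1-\beta$.*

*Proof.* (i) We have $\eta m\ge2(J+1)m_0$. So for some $k$ and $\chi$, the set
$$X=\{i:g(\tau_i)=k\eta,\ \chi(q(\tau_i)-k\eta)\ge3\eta\}$$
has at least $m_0$ elements. It is the intersection of a level set with a cut, and accuracy shows that it is a witness.

(ii) Suppose $\chi=1$. Taking $Y=X$ shows that $k<J$. Now let $Y=\{i\in X:q(\tau_i)<(k+1)\eta\}$. If $|Y|\ge\beta|X|$, accuracy gives $\bar y_Y<(k+2)\eta$, contrary to the definition of a witness. So $q(\tau_i)\ge(k+1)\eta$ with probability at least $1-\beta$. Exactly $k$ indices $j$ satisfy $r(\tau_i)\ge\theta_j$, so some $j\le k+1$ does not. Output such a $j$.

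Suppose $\chi=-1$. Then $k\ge1$. The same argument with $Y=\{i\in X:q(\tau_i)\ge k\eta\}$ shows that $q(\tau_i)<k\eta$ with probability at least $1-\beta$. Some $j\ge k$ satisfies $r(\tau_i)\ge\theta_j$. Output such a $j$. ∎

### C.4 Proof of Theorem 3.2

The good event for one run is the intersection of the following events.

1. The conclusion of Lemma A.3 holds with $\zeta=\gamma/2$.
2. Every batch is accurate.
3. Every target yields a batch.
4. In each round, the probability that $\widehat\pi$ produces a discrepant trajectory exceeds the discrepant fraction of its batch by at most $\eta$.
5. Every pair given to the halfspace learner is a counterexample.

Event 1 fails with probability at most $0.02$. Event 2 fails with probability at most $T\beta=0.01$.

Under event 1, each policy $\pi_{\mathcal T}$ hits its target with probability at least $\gamma/2$, so the expected number of hits is at least $2m$. By the Chernoff bound, there are fewer than $m$ hits with probability at most $\exp(-m/4)$. Event 4 fails in a given round with probability at most $\exp(-2\eta^2m)$. By (3) and union bounds, events 3 and 4 each add at most $0.01$ to the failure probability. By Lemma C.2(ii), so does event 5. The good event thus has probability at least $0.94$.

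Assume it occurs. By Theorem A.2, some round returns $\widehat\pi$ in Step 5. Consider that round.

**A lower bound on $V^{\widehat\pi}$.** The batch from Step 3 has no witness, so fewer than $\eta m$ of its trajectories are discrepant. By event 4, $\mathbb E^{\widehat\pi}|q-g|\le3\eta+2\eta$. Using $\zeta\le\eta$ and Lemma C.1(iii),
$$V^{\widehat\pi}\ge\mathbb E^{\widehat\pi}[g]-5\eta\ge\widehat{\mathbb E}^{\widehat\pi}[g]-6\eta\ge\bar V-7\eta.\tag{5}$$

**An upper bound on $V_\star$.** Suppose that $V_\star>\bar V+5\eta$. By event 1 and Lemma C.1(ii), $\widehat{\mathbb E}^{\pi_\star}[q-\bar g]>4\eta$. Since $q-\bar g\le1$, the set
$$\mathcal E=\{q\ge\bar g+3\eta\}$$
has probability at least $\eta$ under $\widehat{\mathbb P}^{\pi_\star}$. In the MDP with states $(s_h,u_h)$, the value $\bar g$ depends only on the final state. So $\mathcal E$ is $w_\star$-increasing, and by Theorem 3.1 it contains a target.

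By event 3 this target yields a batch. By Lemma C.1(i), every trajectory in the batch is discrepant. Lemma C.2(i) then gives a witness, a contradiction. Hence $V_\star\le\bar V+5\eta$, and (5) gives
$$V_\star-V^{\widehat\pi}\le12\eta\le\varepsilon/2 .$$

**Cost and confidence.** One run uses
$$\mathrm{poly}(SAH/\gamma)+T\big(m+K\lceil4m/\gamma\rceil\big)=(SAH/\varepsilon)^{O(d\log H)}$$
episodes. The additional work per round is $K^{O(1)}m^{O(d)}$, which has the same form.

With probability at least $1-\delta/2$, one of the $\lceil\log(2/\delta)\rceil$ runs succeeds. Evaluate each output on $O(\varepsilon^{-2}\log(1/\delta))$ fresh episodes. With probability at least $1-\delta/2$, all the estimates are within $\varepsilon/4$. When both events hold, the output with the best estimate is $\varepsilon$-optimal. ∎

## Appendix D. Proofs of the Lower Bounds

### D.1 A Search Lemma

We consider only trajectories that can occur.

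**Lemma D.1.** *Suppose $Q$ instances share their MDP and features, use the threshold link, and give no trajectory a score of zero. Suppose there are a labeling $y_0$, disjoint sets of trajectories $\mathcal N_1,\dots,\mathcal N_Q$, and $\lambda>0$ such that instance $i$ agrees with $y_0$ outside $\mathcal N_i$. Suppose also that every policy satisfies*
$$\sum_i\mathbb P^\pi(\mathcal N_i)\le\lambda,\qquad V_\star-V^\pi\ge\lambda-\mathbb P^\pi(\mathcal N_i)\ \text{ in instance }i.$$
*Let $N\le Q/4-1$, and draw the instance uniformly. Then the output of any algorithm after $N$ episodes fails to be $\lambda/3$-optimal with probability at least $2/3$, and its expected regret is at least $\lambda N/5$. The same holds for the logistic link once the vectors $w_\star$ are multiplied by a large enough constant.*

*Proof.* Run the algorithm with labels $y_0$. This run can be coupled with the run on instance $i$ until it visits $\mathcal N_i$, and it visits at most $N$ of these sets. A policy with suboptimality less than $\lambda/2$ in instance $i$ has $\mathbb P^\pi(\mathcal N_i)>\lambda/2$, which holds for at most one $i$. So the output has suboptimality at least $\lambda/2$ with probability at least $1-(N+1)/Q\ge3/4$.

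After scaling, each logistic label differs from the threshold label with probability at most $\xi$, for any prescribed $\xi>0$. This changes each value by at most $\xi$ and the law of the run by at most $N\xi$. A small $\xi$ gives the first claim for both links. Applying that claim to the policy played in each episode gives expected regret at least $2\lambda N/9$. ∎

Features can always be rescaled to have norm at most one, with a compensating change in $w_\star$.

The lemma shows that both assumptions are needed. Take one state, so that there are $A^H$ trajectories. Without Assumption 2.1, give the $i$th trajectory the features $(i,i^2,1)$. Any single trajectory can then be the only success. Without monotonicity, use the one feature $\sum_ha_hA^h$, with $a_h\in\{0,\dots,A-1\}$, and let $f$ be the indicator of an unknown point. In both cases the argument above gives a lower bound of $\Omega(A^H)$.

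### D.2 Proof of Theorem 3.4

The state is a counter $s\ge0$, and action $a\in\{0,\dots,A-1\}$ moves it to $s+a$. Starting from $0$, at most $AH$ states are needed.

Let $\mathcal X$ be the set of the $A^L$ numbers $x=\sum_{i=1}^Lr_i(2A)^{-i}$ with digits $r_i\in\{0,\dots,A-1\}$. Let $p_0(x)$ be the empty action sequence, and define
$$p_i(x)=\big(p_{i-1}(x),\,r_i,\,p_{i-1}(x)\big).$$
The sequence $p_i(x)$ has length $2^i-1$, and has $r_t$ at position $2^{t-1}$ for each $t\le i$.

**Lemma D.2.** *For every $i\le L$ and every $s_{\max}$, there are per-step scores on $2^i-1$ steps, affine in $x$, with the following property. For every $x\in\mathcal X$ and every initial counter $s\le s_{\max}$, the unique best action sequence is $p_i(x)$, and its total score does not depend on $s$.*

*Proof.* The case $i=0$ is trivial. For $i\ge1$, take the scores for $i-1$ with the bound $s_{\max}+A2^i$, and multiply them by a large number $W$. Use them twice, with one step in between.

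Now add the following terms. Let $c_h=(2A)^{-t}$ if $h=2^{t-1}$ for some $1\le t<i$, and let $c_h=0$ otherwise. At position $h$, in state $s$ with action $a$, add $c_hsa$ in the first copy and $-c_hsa$ in the second. At the middle step add $ax-\frac12a^2(2A)^{-i}$.

The optimum of each copy does not depend on its initial counter, and there are finitely many cases. So for large $W$ every best sequence plays $p_{i-1}(x)$ in both copies.

Let $\Sigma$ be the sum of the entries of $p_{i-1}(x)$, and let $x'=\sum_{t<i}r_t(2A)^{-t}$. If the middle action is $a$, each counter value in the second copy exceeds the corresponding value in the first by $\Sigma+a$. The added terms therefore total
$$-(\Sigma+a)x'+ax-\tfrac12a^2(2A)^{-i}=-\Sigma x'+(2A)^{-i}\big(av-\tfrac12a^2\big),$$
where $v=(2A)^i(x-x')\in[r_i,r_i+\frac12)$. This does not depend on the initial counter, and it is uniquely maximized at $a=r_i$. ∎

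Concatenate $\ell=d-2$ copies of the construction for $i=L$ and $s_{\max}=AH$, with parameters $x_1,\dots,x_\ell\in\mathcal X$. The unique best sequence is $(p_L(x_1),\dots,p_L(x_\ell))$. It is different for each of the $Q=A^{L\ell}$ choices of parameters.

At the first step subtract a number $\theta$ strictly between the best and the second best total score. The resulting score is linear in $w_\star=(x_1,\dots,x_\ell,1,\theta)\in\mathbb R^d$, with features that do not depend on the instance. Exactly one trajectory succeeds. Apply Lemma D.1 with $y_0\equiv0$ and $\lambda=1$. Finally, $SAH\le A^4$ and $L=\log(1+H/\ell)$, which gives the stated bound on $Q$. ∎

### D.3 Proof of Theorem 3.5

The learner will write down $\ell=d-2$ numbers together with computations of their squares. Random transitions make every incorrect computation suboptimal. The labels reveal nothing unless all the numbers are guessed at once.

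**Encoding a computation.** A $k$-bit integer can be squared by a circuit of $\Gamma=O(k\log^2k)$ NAND gates [SS71]. Bits $u,u',v$ satisfy $v=\mathrm{NAND}(u,u')$ exactly when $u+u'+2v-s-2=0$ for some bit $s$. Let $b\in\{0,1\}^t$, with $t=k+2\Gamma$, list the inputs, the gate values, and one such bit $s$ for each gate. Put
$$\mathrm{err}(b)=\sum_{j=1}^{\Gamma}4^{j-1}(u_j+u_j'+2v_j-s_j-2).$$
Each bracket is an integer of absolute value at most $3$, so $\mathrm{err}(b)=0$ exactly when all of them vanish. The absolute values of the coefficients of $\mathrm{err}$, including its constant term, sum to at most $M=4^{\Gamma+1}$.

Let $\mathrm{in}(b)$ and $\mathrm{out}(b)$ be the linear forms that read the input and the output as integers. If $\mathrm{err}(b)=0$ then $\mathrm{out}(b)=\mathrm{in}(b)^2$, and every $k$-bit input arises from some such $b$.

**Transitions.** The states are *run*, *win*, *lose* and *audit*. The episode starts in *run*, and the other three states are absorbing. There are $\ell$ phases of $t+1$ steps, followed by one final step. The first $t$ actions of phase $i$ form a string $b^i$.

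Put $\nu=1/(2\ell)$ and $\lambda=\nu/(M+1)$. We specify the unconditional probability of leaving *run* at each step. It does not depend on the actions.

- At a bit whose coefficient in $\mathrm{err}$ is $c$, the process leaves with probability $\lambda|c|$. It enters *win* if the chosen bit minimizes its product with $c$, and *lose* otherwise.
- At the last step of each phase, it enters *audit* with probability $\nu$.
- At the last step of phase $\ell$, it stays in *run* with probability $\lambda$, and all remaining probability goes to *lose*.

These probabilities are consistent because $\ell(\lambda M+\nu)+\lambda\le1$. Phase $i$ leads to *win* with probability equal to a constant minus $\lambda\,\mathrm{err}(b^i)$.

**Scores.** An instance is a vector $x\in\{0,\dots,2^k-1\}^\ell$. While in *run*, phase $i$ accumulates, bit by bit, the score
$$W(M+1)^i\,\mathrm{err}(b^i)+2x_i\,\mathrm{in}(b^i)-\mathrm{out}(b^i).$$
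The absorbing states accumulate nothing before the final step. That step adds $\frac12-\sum_ix_i^2$ in *run*, $W/2$ in *audit*, $W'$ in *win*, and $-W'$ in *lose*.

Choose $W$ so that $W/2$ exceeds the total absolute value of the terms that involve neither $W$ nor $W'$, in every instance. Then choose $W'$ to exceed the total absolute value of all other terms. The score is linear in $w_\star=(x_1,\dots,x_\ell,\sum_ix_i^2,1)\in\mathbb R^d$, with features that do not depend on $x$.

The integer $Z_i=\sum_{j\le i}(M+1)^j\mathrm{err}(b^j)$ has the sign of its last nonzero term, and vanishes only if all terms do. The labels are therefore as follows.

- Trajectories in *win* succeed, and those in *lose* fail.
- A trajectory audited after phase $i$ succeeds exactly when $Z_i\ge0$.
- A trajectory that stays in *run* succeeds if $Z_\ell>0$ and fails if $Z_\ell<0$. If $Z_\ell=0$, its score is $\frac12-\sum_i(\mathrm{in}(b^i)-x_i)^2$.

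No score is zero. Let $\mathcal N_x$ consist of the trajectories that stay in *run* and have $\mathrm{err}(b^i)=0$ and $\mathrm{in}(b^i)=x_i$ for all $i$. These sets are disjoint and have total probability at most $\lambda$. Outside $\mathcal N_x$, the labels agree with the labeling $y_0$ that follows the rules above but fails every trajectory that stays in *run* with $Z_\ell=0$.

**Values.** Only actions taken in *run* matter, and there the history is determined by the previous actions. So every policy is equivalent to a distribution over strings $(b^1,\dots,b^\ell)$. For a constant $v_0$, the value of a string is
$$v_0+\sum_{i=1}^\ell\Big[\nu\mathbf 1\{Z_i\ge0\}-\lambda\,\mathrm{err}(b^i)\Big]+\lambda\,\mathbf 1\{\text{it succeeds when it stays in run}\}.$$
Every bracket is at most $\nu$. If $\mathrm{err}(b^i)>0$, the $i$th bracket is at most $\nu-\lambda$. If $\mathrm{err}(b^i)<0$, then $Z_i<0$ and the bracket is at most $\lambda M=\nu-\lambda$. So a string with any error has value at most $v_0+\ell\nu$.

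A string without errors has value $v_0+\ell\nu+\lambda$ if its inputs equal $x$, and $v_0+\ell\nu$ otherwise. It follows that $V_\star-V^\pi\ge\lambda-\mathbb P^\pi(\mathcal N_x)$.

Apply Lemma D.1 with $Q=2^{k\ell}$ and $\varepsilon=\lambda/3$. We have $k\le H=\ell(t+1)+1=O(dk\log^2k)$. Since $\ell\le2^k$, we also have $\log(1/\varepsilon)=O(k\log^2k)$. This gives the stated bound on $Q$. ∎
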